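# Affine Invariance Meets Optimal Acceleration: Global $\mathcal O(k^{-7/2})$ Convergence and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine-invariant Newton methods such as AICN and SGN obtain their global $\mathcal O(k^{-2})$ rate by replacing the Lipschitz Hessian assumption with semi-strong self-concordance. We study what invariance allows under the original assumption. Let $f$ have a positive definite Hessian that is $M$-Lipschitz in some unknown Euclidean norm. Let the initial level set have diameter at most $D$ in that norm, let $\Delta$ be the initial gap, and put $\chi=MD^3/\Delta\ge1$. Oracle calls return second-order information and allow exact line searches.

We give a deterministic affine-invariant method that takes $\Delta$ and $\chi$ as inputs and has error $\mathcal O(\chi^3MD^3k^{-7/2})$ after $k\ge C\chi^6$ calls, in every dimension. We also prove that the factor $\chi^3$ is necessary up to a power of $\log\chi$, even for randomized methods, when $\chi$ is large, $k\ge\chi^2$ and the dimension is unrestricted. In this regime, affine invariance keeps the optimal exponent $7/2$ and effectively replaces the diameter $D$ by $\chi D$.

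## 1 Introduction

The iterates of the Newton method do not depend on the choice of coordinates, so the method needs no preconditioning. Far from the solution it can fail, even with a line search (Jarre and Toint, 2016).

The standard remedy is regularization. For convex functions with a Lipschitz Hessian, the cubic Newton method has error $\mathcal O(MD^3k^{-2})$ (Nesterov and Polyak, 2006). Acceleration improves the rate to $k^{-3}$ (Nesterov, 2008) and then to $k^{-7/2}$ (Monteiro and Svaiter, 2013; Carmon et al., 2022; Kovalev and Gasnikov, 2022), which is optimal (Arjevani et al., 2019). All these methods regularize with a norm supplied by the user. They are not affine-invariant, and a poor norm makes $MD^3$ arbitrarily large.

### 1.1 Demands of affine invariance

Hanzely et al. (2022) restored invariance by regularizing with the local Hessian norm. Hanzely (2023) extended their method, AICN, to low-rank sketches under the name SGN. Both methods converge as $k^{-2}$, but under semi-strong self-concordance. Its constant $L_{\rm semi}$ is at most $M/\mu^{3/2}$ for a $\mu$-strongly convex function, and it cannot be bounded in terms of $M$, $D$ and $\Delta$. Other invariant guarantees use stable Hessians (Karimireddy et al., 2018) or a bounded feasible set given to the method (Doikov and Nesterov, 2020).

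Invariant and regularized methods are thus usually compared on different problem classes. We ask how fast an affine-invariant method can be on the class of Nesterov and Polyak itself.

*Table 1. Global error bounds for convex functions. Here $R_{\rm loc}$ is the diameter of the level set in local norms and $\tau$ is the sketch rank.*

| Method | Affine-invariant | Assumption | Error |
|---|---|---|---|
| Cubic Newton | no | Lipschitz Hessian, known norm | $\mathcal O(MD^3k^{-2})$ |
| Optimal acceleration | no | Lipschitz Hessian, known norm | $\mathcal O(MD^3k^{-7/2})$ |
| AICN | yes | semi-strong self-concordance | $\mathcal O(L_{\rm semi}R_{\rm loc}^3k^{-2})$ |
| SGN (leading term) | yes | the same, and unbiased sketches | $\mathcal O((d/\tau)^2L_{\rm semi}R_{\rm loc}^3k^{-2})$ |
| **Theorem 1**, $k\ge C\chi^6$ | yes | Lipschitz Hessian, unknown norm | $\mathcal O(\chi^3MD^3k^{-7/2})$ |
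| **Theorem 2**, $k\ge\chi^2$, large $\chi$ and $d$ | every such method | Lipschitz Hessian | $\Omega(\chi^3MD^3k^{-7/2}/\log^{24}\chi)$ |

### 1.2 Contributions

- **Optimal exponent without a norm.** Our method, ScoutNewton, is deterministic and affine-invariant. After $\mathcal O(\chi^6)$ calls it converges as $k^{-7/2}$ (Theorem 1). The constants $M$ and $D$ may refer to any Euclidean norm, because the method never uses that norm.
- **Matching lower bound.** In high dimension, no randomized affine-invariant method improves the factor $\chi^3$ by more than a power of $\log\chi$ (Theorem 2).
- **A metric built from the objective.** We regularize with the average Hessian at auxiliary points, called scouts. When this metric proves too weak in some direction, the scouts spread out along it. The bounded level set limits how often this can happen.
- **A new hard function.** It hides about $\chi^2$ consecutive problems, each of size about $D$, in one level set of diameter $D$.

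Several tools are borrowed. The accelerated step uses the relative error test of Monteiro and Svaiter (2013) and the perceptron potential (Novikoff, 1962). The scouts are analyzed by the fourth moment method (Berger, 1997). The lower bound starts from a chain like that of Arjevani et al. (2019), hides it by a random rotation as in Carmon et al. (2020), and uses the dyadic decomposition of Rademacher and Menshov.

### 1.3 Objective

We minimize $f:\mathbb R^d\to\mathbb R$ from a starting point $x^0$. Write $x^*$ for the minimizer and $f^*=f(x^*)$.

**Assumption 1.** The function $f$ is twice differentiable with positive definite Hessian, and $f(x^0)-f^*=\Delta>0$. There is a norm $\|h\|=\langle\mathbf Bh,h\rangle^{1/2}$, $\mathbf B\succ0$, in which $\nabla^2f$ is $M$-Lipschitz and the level set $\{x:f(x)\le f(x^0)\}$ has diameter at most $D$.

We put $\chi=MD^3/\Delta$. Increasing $M$ if necessary, we assume $\chi\ge1$.

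An *oracle call* specifies a point and a line through it. It returns $f$, $\nabla f$ and $\nabla^2f$ at the point, and the restriction of $f$ to the line. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 1.4 Affine-invariant geometry

For $\mathbf G\succ0$ we write $\|h\|_{\mathbf G}=\langle\mathbf Gh,h\rangle^{1/2}$ and $\|g\|_{\mathbf G}^*=\langle g,\mathbf G^{-1}g\rangle^{1/2}$. The local norm is $\|h\|_x=\|h\|_{\nabla^2f(x)}$.

Let $\hat x$ be the output of a method on $(f,x^0)$. The method is *affine-invariant* if, for every invertible affine map $\mathcal A$, its output on $(f\circ\mathcal A,\mathcal A^{-1}x^0)$ has the law of $\mathcal A^{-1}\hat x$. Examples are AICN, and SGN of any rank with sketch columns drawn from $\mathcal N(0,\nabla^2f(x)^{-1})$.

A change of variables turns any $\mathbf B$ into $\mathbf I$. Therefore an affine-invariant method has the same worst case whether $\mathbf B$ is the identity or is unknown.

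## 2 Algorithm

The method first divides $f$ by $\chi\Delta=MD^3$. In the analysis we also divide the norm by $D$. Hence in this section
$$M=D=1,\qquad f(x^0)-f^*=\delta:=1/\chi .$$
Set $\nu=\delta/200$ and $T=\lfloor200/\nu^2\rfloor$.

### 2.1 Geometry of scouts

Fix signs $\xi_{j,i}\in\{\pm1\}$, for $j\le J$ and $i\le2T$, such that any four of $\xi_{j,1},\dots,\xi_{j,2T}$ are independent and uniform when $j$ is uniform. Such an array exists with $J=\mathcal O(T^2)$ (Alon et al., 1986). We write $\operatorname{avg}$ for the average over $j$.

The scouts $z_1,\dots,z_J$ start at $x^0$. At all times they define the metric
$$\mathbf G=\nu^{-1}\operatorname{avg}\nabla^2f(z_j).$$
Call a direction $q$ *flat* if $\|q\|_{\mathbf G}<\|q\|$. In the other directions, $\mathbf G$ is strong enough to replace the unknown norm. The scouts move only through the following procedure.

> **Repair$(q_1,q_2)$**, at its $t$-th use
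>
> 1. For $i=1,2$, find by line search the positive multiple $p_i$ of $q_i$ with
> $$\operatorname{avg}\,[f(z_j+p_i)+f(z_j-p_i)-2f(z_j)]=2\nu^3 .$$
> 2. Replace every $z_j$ by $z_j\pm\frac12(\xi_{j,2t-1}p_1+\xi_{j,2t}p_2)$. Use the common sign that gives the smaller value of $\operatorname{avg}f(z_j)$, and $+$ in case of a tie.

For $q_i\ne0$ the multiple exists and is unique, because the left side increases strictly from $0$ to $\infty$ along the ray.

**Lemma 1.** Suppose that every repair so far had a flat argument. Then there have been at most $192/\nu^2<T$ repairs, and $\operatorname{avg}\|z_j-x^*\|\le3$. Moreover, the $t$-th repair changed $\|h\|_{\mathbf G}^2$ by at most $c_t\|h\|^2$ for every $h$, where $\sum_tc_t\le136/\nu^2$.

### 2.2 Three kinds of steps

The method keeps an output point $y$ and a center $v$. A *descent step* lowers $f(y)$. A *cut step* moves $v$ towards $x^*$. A *return step* moves $v$ back towards the level set, which limits the harm done by a change of metric. Flatness cannot be observed directly, so the method uses tests that can fail only because of a flat direction.

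> **Algorithm 1: ScoutNewton**
>
> **Requires:** $x^0$, $\Delta$, $\chi$. Set $y=x^0$.
>
> In phase $i=1,2,\dots$, set $v=y$ and
> $$\varepsilon=2^{-i}\delta,\quad\theta=(\varepsilon\nu^3)^{2/7},\quad\gamma=\min\Big\{\frac{\sqrt\delta}6,\frac{\sqrt\theta}{3\nu}\Big\},\quad K=\Big\lceil\frac2\theta+\frac{600}{\nu^2\gamma^2}\Big\rceil .$$
> Repeat the following until $K$ steps have been taken. Repairs do not count as steps.
>
> **Case $f(v)>f(x^0)$.** Put $g=\nabla f(v)$ and $v_+=v-\frac1{16}\mathbf G^{-1}g$.
> - If $f(v_+)\le f(v)-\frac3{64}\|g\|_{\mathbf G}^{*2}$, set $v=v_+$ (return step).
> - Otherwise run Repair$(\mathbf G^{-1}g,\mathbf G^{-1}g)$.
>
> **Case $f(v)\le f(x^0)$.** Put $x=(1-\theta)y+\theta v$ and
> $$h=\arg\min_h\big\{\langle\nabla f(x),h\rangle+\tfrac12\|h\|_x^2+\tfrac13\|h\|_{\mathbf G}^3\big\},$$
> $$g=\nabla f(x+h),\qquad e=g-\nabla f(x)-\nabla^2f(x)h,\qquad v_+=v-\gamma\,\mathbf G^{-1}g/\|g\|_{\mathbf G}^* .$$
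> If $g=0$, stop with $y=x+h$. Otherwise apply the first rule that fits.
> - (a) If $f(x+h)\le f(y)-\theta\varepsilon/2$, set $y=x+h$ (descent step).
> - (b) If $\|e\|_{\mathbf G}^*>\frac12\|h\|_{\mathbf G}^2$, run Repair$(h,\mathbf G^{-1}e)$.
> - (c) If $f(v_+)>f(x^0)+\delta$, run Repair$(\mathbf G^{-1}g,\mathbf G^{-1}g)$.
> - (d) Set $v=v_+$ (cut step).

Under an affine change of variables, $\mathbf G$ transforms like a Hessian and every tested quantity is unchanged. So the method is affine-invariant.

### 2.3 One step decrease

**Lemma 2.** Throughout the run, $f(y)\le f(x^0)$ and $f(v)\le f(x^0)+\delta$, and every repair has a flat argument.

**Lemma 3.** While $f(y)-f^*>\varepsilon$, every return step and every cut step decreases $\|v-x^*\|_{\mathbf G}^2$ by at least $\gamma^2$.

By Lemmas 1 and 2, all repairs together add only $\mathcal O(\chi^2)$ to this potential. The method therefore behaves like an optimal method started at distance $\mathcal O(\chi)$ from the solution.

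## 3 Main convergence results

We return to the original scale of $f$.

### 3.1 Global convex $\mathcal O(k^{-7/2})$ convergence

**Theorem 1.** Let Assumption 1 hold. After $k\ge C\chi^6$ oracle calls, the point $y$ of Algorithm 1 satisfies
$$f(y)-f^*\le C\,\frac{\chi^3MD^3}{k^{7/2}} .$$
Only $\mathcal O(\chi^6)$ of the calls use a line search.

In this range of $k$ the bound is at most $CMD^3k^{-3}$. So after its initial period, the method is guaranteed at least the rate of accelerated cubic Newton run in the unknown norm.

### 3.2 Matching lower bound

**Theorem 2.** There are absolute constants $c,\chi_0>0$ with the following property. Let $\chi=MD^3/\Delta\ge\chi_0$ and $k\ge\chi^2$. Then there is a dimension $d$ in which, for every randomized method that makes at most $k$ oracle calls and is given $M,D,\Delta$ but not $\mathbf B$, some $C^\infty$ function satisfying Assumption 1 forces
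$$f(\hat x)-f^*\ge\frac c{\log^{24}\chi}\cdot\frac{\chi^3MD^3}{k^{7/2}}$$
with probability at least $3/4$. For affine-invariant methods this holds with $\mathbf B=\mathbf I$.

The hard function is a chain divided into $m\approx\chi^2$ blocks. Each block lives at its own scale, in a subspace that is revealed only at the end of the previous block. While the method works on a block, the terms that bound the level set are rotation-invariant in it. The method must therefore cover a hidden distance of about $D$ in each of $m$ orthogonal blocks, or $\sqrt m\,D$ in total. The whole route has length about $D$ in the true norm, but that norm depends on the route.

### 3.3 The price of invariance

For $\chi\ge\chi_0$ and $k\ge C\chi^6$, the two theorems determine the best dimension-free bound on the relative error $(f(\hat x)-f^*)/\Delta$ of affine-invariant methods. Up to a power of $\log\chi$, it is
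$$\chi^4k^{-7/2},\qquad\text{compared with }\mathcal O(\chi\,k^{-7/2})\text{ when the norm is known.}$$

We do not claim that the threshold $\chi^6$ or the power of the logarithm is optimal. The dimension in our lower bound grows faster than any polynomial in $\chi$. Algorithm 1 uses full Hessians, and its constants are not tuned for practical use.

## References

- N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.
- B. Berger. The fourth moment method. *SIAM J. Comput.*, 1997.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. arXiv:2205.15371, 2022.
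- N. Doikov, Yu. Nesterov. Convex optimization based on global lower second-order models. arXiv:2006.08518, 2020.
- S. Hanzely. Sketch-and-project meets Newton method: global $\mathcal O(k^{-2})$ convergence with low-rank updates. arXiv:2305.13082, 2023.
- S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richtárik, M. Takáč. A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate. arXiv:2211.00140, 2022.
- F. Jarre, Ph. Toint. Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Math. Program.*, 2016.
- S. P. Karimireddy, S. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
- D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. arXiv:2205.09647, 2022.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
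- Yu. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. *Math. Program.*, 2008.
- Yu. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

# Appendix

## A Construction of the hard function

Fix integers $\ell\ge2$ and $n\ge1$, and put $m=2^\ell$ and $N=mn$. We write $|\cdot|$ for the standard Euclidean norm and $\mathbf P_F$ for the orthogonal projection onto $F$. The starting point is $x^0=0$.

### A.1 Three auxiliary functions

Fix a smooth nonincreasing function $\vartheta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

**A ramp.** Let $\phi(t)=\int_{-\infty}^t(1-\vartheta(u+1))\,du$. It is convex, vanishes for $t\le0$ and has slope $1$ for $t\ge1$. It satisfies $t-1\le\phi(t)\le\max\{t,0\}$.

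**A penalty.** On any Euclidean space, let $\psi(y)=(\sqrt{1+|y|^2}-1)^2$. It is smooth, convex and increasing in $|y|$, and
$$\tfrac12|y|^2-1\le\psi(y)\le|y|^2,\qquad\psi(y+y')\le8\psi(y)+8\psi(y'),\tag{1}$$
$$|\nabla^\kappa\psi(y)[h]^\kappa|\le C\,\psi(y)^{1-\kappa/3}|h|^\kappa,\qquad\kappa=1,2,3.\tag{2}$$
The last inequality in (1) follows from convexity and $\psi(2y)\le16\psi(y)$. For (2), note that $\psi\asymp|y|^4$ and $|\nabla^\kappa\psi|\le C|y|^{4-\kappa}$ when $|y|\le1$. When $|y|\ge1$, we have $\psi\asymp|y|^2$ and $|\nabla^\kappa\psi|\le C|y|^{2-\kappa}$.

**A smooth maximum.** Let $\Gamma(t)=\int_t^\infty\vartheta(u)^\ell\,du$, and for $a>0$, $b\ge0$ put
$$\Psi(a,b)=b+a\,\Gamma(b/a).$$
This function is smooth. It is convex because its second term is the perspective of the convex function $\Gamma$. With $t=b/a$,
$$\partial_b\Psi=1-\vartheta(t)^\ell,\qquad0\le\partial_a\Psi=\Gamma(t)+t\vartheta(t)^\ell\le2\vartheta(t)^\ell.\tag{3}$$
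So $\Psi$ is nondecreasing in both arguments. Since $1\le\Gamma(0)\le2$,
$$\max\{a,b\}\le\Psi(a,b)\le\max\{2a,b\},\qquad\Psi(a,b)=\Gamma(0)\,a\ \text{ if }b\le a.\tag{4}$$
Put $\omega=\vartheta(t)^\ell+2^{-\ell}$. The second and third derivatives of $\Psi$ vanish unless $1\le t\le2$, and in that range $a\le\Psi\le2a$. Also $|\Gamma''|\le C\ell\vartheta^{\ell-1}$, $|\Gamma'''|\le C\ell^2\vartheta^{\ell-2}$ and $\vartheta^{\ell-2}\le4\omega$. Hence
$$|\nabla^\kappa\Psi|\le C\,\ell^{\kappa-1}\omega\,\Psi^{1-\kappa},\qquad\kappa=2,3.\tag{5}$$

### A.2 Blocks and the hidden norm

Fix a unit vector $e_0$. A *configuration* consists of subspaces
$$e_0^\perp=F_1\supset F_2\supset\dots\supset F_m\supset F_{m+1}=\{0\}$$
and orthonormal vectors $e_1,\dots,e_N$. Block $j$ consists of the indices $(j-1)n<i\le jn$, and we require $e_i\in F_j\cap F_{j+1}^\perp$ for these indices. Let $u_j=n^{-1/2}\sum_{i\in\text{block }j}e_i$, and define the following linear functions of $x$:
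$$y_j=m^j\,\mathbf P_{F_j}x,\qquad\alpha_j=\langle u_j,y_j\rangle,\qquad a_i=\langle e_i,y_j\rangle\quad(i\in\text{block }j).$$
Set $\alpha_j=0$ for $j\le0$.

For each of the $\ell$ scales $s\in\{1,2,4,\dots,m/2\}$, let $I_s=\{1,1+s,\dots,1+m-s\}$. Put $V_{s,m+1}=0$, and for $j\in I_s$ define
$$r_{s,j}=y_j-\alpha_{j-s}u_j,\qquad A_{s,j}=4^{-j}+24\psi(y_j)+8\psi(\alpha_{j-s}),$$
$$V_{s,j}=\Psi\big(A_{s,j},\ \psi(r_{s,j})+V_{s,j+s}\big).$$
Each $V_{s,j}$ is a smooth convex function of $x$. By (4),
$$\sum_{j\in I_s}\psi(r_{s,j})\le V_{s,1}\le\sum_{j\in I_s}\psi(r_{s,j})+2\max_{j\in I_s}A_{s,j}.\tag{6}$$

The hidden norm is
$$\|x\|^2=\langle e_0,x\rangle^2+\sum_s\sum_{j\in I_s}|r_{s,j}(x)|^2 .$$
Since $r_{1,1}=m\mathbf P_{F_1}x$, we have $\|x\|\ge|x|$.

The first lemma will show that $u_j$ stays invisible until a later block is reached. The second shows that the long recursion costs only logarithmic factors in smoothness.

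**Lemma 4.** Let $j\in I_s$, and suppose that $y_{j'}=0$ for all $j'\in I_s$ with $j'>j$. Then $\psi(r_{s,j})+V_{s,j+s}\le A_{s,j}-4^{-j}/2$.

**Lemma 5.** For $\kappa=1,2,3$ and all $x,h$,
$$|\nabla^\kappa V_{s,1}(x)[h]^\kappa|\le C\,\ell^{3\kappa/2-1}\,V_{s,1}(x)^{1-\kappa/3}\|h\|^\kappa .$$

### A.3 The objective

Define the constants $a_0=\sqrt{m/n}$ and $w=a_0/(4N)$, so that $Nw^3=m^3N^{-7/2}/64$. Let
$$g(x)=(\langle e_0,x\rangle-\sqrt m)^2+w^3\sum_{i=1}^N\phi\Big(\frac{a_{i-1}-a_i}w-1\Big)+120m\sum_s\phi\Big(\frac{V_{s,1}}{120m}-1\Big).$$
The three terms set the initial gap, form the chain and bound the level set. To make distant queries useless, put
$$f(x)=\vartheta(|x|/R)\,g(x)+\Lambda R^2\,\phi(8|x|^2/R^2-2)+\sigma|x|^2 .$$

**Lemma 6.** There are $\Lambda,R,\sigma>0$, depending only on $m$ and $n$, such that for every configuration $f$ satisfies Assumption 1 with
$$M\le C\ell^{9/2},\qquad D\le C\sqrt{\ell m},\qquad m/2\le\Delta\le m+1 .$$
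Its initial level set lies in $\{|x|<R/2\}$. Every point of this level set with $|a_N|\le w$ has $f(x)-f^*\ge Nw^3/2$.

## B Proofs

### B.1 Basic facts

Sections B.1–B.5 use the normalization of Section 2. The Lipschitz condition gives
$$\big|\|h\|_x^2-\|h\|_{x'}^2\big|\le\|x-x'\|\,\|h\|^2,\tag{7}$$
$$\langle\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h,\ q\rangle\le\tfrac12\|h\|^2\|q\|,\tag{8}$$
$$\big|f(x+h)-f(x)-\langle\nabla f(x),h\rangle-\tfrac12\|h\|_x^2\big|\le\tfrac16\|h\|^3.\tag{9}$$
Convexity along the segment $[x^*,x]$ and the bound on the level set give
$$\|x-x^*\|\le\max\{1,\ (f(x)-f^*)/\delta\}.\tag{10}$$

### B.2 Proof of Lemma 1

By convexity,
$$f\big(z_j\pm\tfrac12(\xi p_1+\xi'p_2)\big)\le\tfrac12f(z_j\pm\xi p_1)+\tfrac12f(z_j\pm\xi'p_2).$$
Averaging over $j$ and the two signs shows that a repair increases $\operatorname{avg}f(z_j)$ by at most $\nu^3$. Consider the state after $t\le T$ repairs. Since $T\nu^3\le\delta$, we have $\operatorname{avg}f(z_j)-f^*\le2\delta$. By (10), $\operatorname{avg}\|z_j-x^*\|\le3$. Hence $Z_j=z_j-x^0$ satisfies $\operatorname{avg}\|Z_j\|\le4$.

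We can write $Z_j=\sum_{i\le2t}\xi_{j,i}\tilde p_i$. Here the $\tilde p_i$ are the vectors $\pm p_1/2$ and $\pm p_2/2$ of the successive repairs, and they do not depend on $j$. Put $S=\sum_i\|\tilde p_i\|^2$. Four-wise independence gives $\operatorname{avg}\|Z_j\|^2=S$ and $\operatorname{avg}\|Z_j\|^4\le3S^2$. By Hölder's inequality,
$$S\le(\operatorname{avg}\|Z_j\|)^{2/3}(3S^2)^{1/3},\qquad\text{so}\qquad S\le48 .$$

If $p$ is the multiple of a flat argument, then (9) gives $2\nu^3\le\nu\|p\|^2+\frac13\|p\|^3$, and thus $\|p\|>\nu$. Each repair therefore contributes at least $\nu^2/4$ to $S$. So $t\le192/\nu^2<T$, and the number of repairs never reaches $T$.

Finally, (7) allows us to take $c_t=(\|\tilde p_{2t-1}\|+\|\tilde p_{2t}\|)/\nu$. By the Cauchy–Schwarz inequality, these numbers sum to at most $\nu^{-1}(48\cdot384/\nu^2)^{1/2}\le136/\nu^2$. ∎

### B.3 Proof of Lemma 2

The two bounds on function values are enforced by the tests. By (10), they imply $\|v-x^*\|\le2$.

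We prove the last claim by induction, so Lemma 1 applies to all earlier repairs. Let $q$ be a direction that is not flat, with $\|q\|_{\mathbf G}=1$. By (7), $\|q\|_v^2\le\nu+\operatorname{avg}\|v-z_j\|\le6$. By (9),
$$f(v+tq)\le f(v)+t\langle\nabla f(v),q\rangle+4t^2\qquad(|t|\le1).\tag{11}$$
We show that no repair is triggered if its arguments are not flat.

*Return test.* Take $q=\mathbf G^{-1}g/\|g\|_{\mathbf G}^*$. With $t=-1$, inequality (11) gives $\|g\|_{\mathbf G}^*\le f(v)-f^*+4\le6$. We may therefore take $t=-\|g\|_{\mathbf G}^*/16$, which gives $f(v_+)\le f(v)-\frac3{64}\|g\|_{\mathbf G}^{*2}$.

*Rule (b).* If the rule fires, then $e\ne0$ and hence $h\ne0$. If neither $h$ nor $\mathbf G^{-1}e$ is flat, (8) gives
$$\|e\|_{\mathbf G}^{*2}=\langle e,\mathbf G^{-1}e\rangle\le\tfrac12\|h\|^2\|\mathbf G^{-1}e\|\le\tfrac12\|h\|_{\mathbf G}^2\|e\|_{\mathbf G}^* .$$
This contradicts the condition of the rule.

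*Rule (c).* Here $f(v)-f^*\le\delta$. Take $q=\mathbf G^{-1}g/\|g\|_{\mathbf G}^*$. With $t=\sqrt\delta/2$, inequality (11) gives $\langle\nabla f(v),q\rangle\ge-4\sqrt\delta$. With $t=-\gamma$, it then gives $f(v_+)\le f(v)+4\sqrt\delta\,\gamma+4\gamma^2\le f(x^0)+\delta$. ∎

### B.4 Proof of Lemma 3

*Return step.* Put $E=f(v)-f^*>\delta$. Convexity gives $\langle g,v-x^*\rangle\ge E$, and the test gives $\|g\|_{\mathbf G}^{*2}\le\frac{64}3E$. The potential decreases by
$$\tfrac18\langle g,v-x^*\rangle-\tfrac1{256}\|g\|_{\mathbf G}^{*2}\ge\tfrac1{24}E\ge\gamma^2 .$$

*Cut step.* Put $r=\|h\|_{\mathbf G}$. Optimality of $h$ gives $g=e-r\mathbf Gh$. Since rule (b) did not fire,
$$\|g\|_{\mathbf G}^*\le\tfrac32r^2,\qquad\langle g,h\rangle\le-\tfrac12r^3 .$$
The definition of $x$ yields
$$\theta(v-x^*)=-h+(1-\theta)(x+h-y)+\theta(x+h-x^*).$$
Take the inner product with $g$. Using convexity, and then the fact that rule (a) did not fire, we get
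$$\theta\langle g,v-x^*\rangle\ge\tfrac12r^3+f(x+h)-f(y)+\theta(f(y)-f^*)\ge\tfrac12(r^3+\theta\varepsilon)\ge\tfrac12r^2(\theta\varepsilon)^{1/3}.$$
Since $\varepsilon=\theta^{7/2}\nu^{-3}$,
$$\frac{\langle g,v-x^*\rangle}{\|g\|_{\mathbf G}^*}\ge\frac{\varepsilon^{1/3}}{3\theta^{2/3}}=\frac{\sqrt\theta}{3\nu}\ge\gamma .$$
The potential therefore decreases by at least $2\gamma^2-\gamma^2=\gamma^2$. ∎

### B.5 Proof of Theorem 1

We claim that a phase that starts with $f(y)-f^*\le2\varepsilon$ ends with $f(y)-f^*\le\varepsilon$. Suppose not. Then $f(y)-f^*>\varepsilon$ throughout the phase, so there are fewer than $2/\theta$ descent steps.

At the start of the phase, $v=y$ lies in the level set. By (9), $\|y-x^*\|_{x^*}^2\le2\delta+\frac13$. By (7) and Lemma 1, the initial potential $\|y-x^*\|_{\mathbf G}^2$ is then at most $6/\nu$. Since $\|v-x^*\|\le2$, the repairs add at most $544/\nu^2$ to the potential. By Lemma 3, there are at most $600/(\nu\gamma)^2$ return and cut steps. The phase thus has fewer than $K$ steps, a contradiction.

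So phase $i$ ends with relative error at most $2^{-i}$. It has
$$K\le C(\theta^{-1}+\chi^3)\le C\big((2^i\chi^4)^{2/7}+\chi^3\big)$$
steps, each of which uses $\mathcal O(1)$ calls and no line search. All repairs together use $\mathcal O(JT)=\mathcal O(\chi^6)$ calls. Since $i\chi^3\le\chi^6+i^2$, the first $i$ phases use at most
$$C_1\big(\chi^6+(2^i\chi^4)^{2/7}\big)$$
calls, for an absolute constant $C_1$. For $k\ge2C_1\chi^6$, take the largest $i\ge0$ with $(2^i\chi^4)^{2/7}\le k/(2C_1)$. In the original scale, the error is at most $2^{-i}\Delta\le C\chi^4\Delta k^{-7/2}=C\chi^3MD^3k^{-7/2}$. ∎

### B.6 Proof of Lemma 4

We use downward induction on $j\in I_s$. By (1), $\psi(r_{s,j})\le8\psi(y_j)+8\psi(\alpha_{j-s})$. This suffices when $j+s=m+1$. Otherwise the induction hypothesis, (4) and $y_{j+s}=0$ give
$$V_{s,j+s}=\Gamma(0)A_{s,j+s}\le2\cdot4^{-j-s}+16\psi(\alpha_j)\le4^{-j}/2+16\psi(y_j).$$
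Adding the two bounds proves the claim. ∎

### B.7 Proof of Lemma 5

For $j\in I_s$ we have $\alpha_j-\alpha_{j-s}=\langle u_j,r_{s,j}\rangle$. Remove the nonzero binary digits of $j-1$ one at a time, starting with the lowest. This writes any $\alpha_j$ as a sum of at most $\ell+1$ distinct differences of this form, the last being $\alpha_1$. Hence $|\alpha_j(h)|$ and $|y_j(h)|$ are at most $C\sqrt\ell\,\|h\|$.

Fix $s$, renumber $I_s$ consecutively and drop $s$ from the notation. Put $E_j=\psi(r_j)$ and $b_j=E_j+V_{j+1}$. Superscripts denote derivatives along $h$. Scale $h$ so that $\|h\|=c/\sqrt\ell$, with $c$ small. By (2), there are $\beta_j\ge0$ with $\sum_j\beta_j^3\le1$ such that
$$|A_j^{(\kappa)}|\le A_j^{1-\kappa/3},\qquad|E_j^{(\kappa)}|\le E_j^{1-\kappa/3}\beta_j^\kappa .$$
It suffices to prove that, for all $i$,
$$|V_i^{(\kappa)}|\le C\ell^{\kappa-1}V_i^{1-\kappa/3}.\tag{12}$$

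By (4), we have $A_j\le V_j\le V_i$ for $j\ge i$, and $\sum_{j\ge i}E_j\le V_i$. Let $\omega_j$ be the value of $\omega$ at $\zeta_j=(A_j,b_j)$, and put $\lambda_{ij}=\prod_{i\le t<j}\partial_b\Psi(\zeta_t)\in[0,1]$. By (3), $\lambda_{ij}(\omega_j-2^{-\ell})=\lambda_{ij}-\lambda_{i,j+1}$. Telescoping gives
$$\sum_{j\ge i}\lambda_{ij}\omega_j\le1+m2^{-\ell}=2.\tag{13}$$

The chain rule gives
$$V_j^{(\kappa)}=\partial_b\Psi\cdot\big(V_{j+1}^{(\kappa)}+E_j^{(\kappa)}\big)+\partial_a\Psi\cdot A_j^{(\kappa)}+Q_{j,\kappa},$$
where
$$Q_{j,1}=0,\qquad Q_{j,2}=\nabla^2\Psi[\zeta_j']^2,\qquad Q_{j,3}=3\nabla^2\Psi[\zeta_j',\zeta_j'']+\nabla^3\Psi[\zeta_j']^3 .$$

We now prove (12) for $\kappa=1,2,3$ in turn. The case $\kappa=1$ gives $|\zeta_j'|\le CV_j^{2/3}$, and the case $\kappa=2$ gives $|\zeta_j''|\le C\ell V_j^{1/3}$. So (3), (5) and the lower orders of (12) give
$$|\partial_a\Psi\cdot A_j^{(\kappa)}|+|Q_{j,\kappa}|\le C\ell^{\kappa-1}\omega_jV_j^{1-\kappa/3}.$$
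Unrolling the recursion in $j$, we obtain
$$|V_i^{(\kappa)}|\le\sum_{j\ge i}E_j^{1-\kappa/3}\beta_j^\kappa+C\ell^{\kappa-1}V_i^{1-\kappa/3}\sum_{j\ge i}\lambda_{ij}\omega_j .$$
The first sum is at most $V_i^{1-\kappa/3}$ by Hölder's inequality. The second is bounded by (13). This proves (12). ∎

### B.8 Proof of Lemma 6

*Values of $g$.* The function $g$ is convex and nonnegative. Also $m\le g(0)\le m+4Nw^3\le m+1$. Consider
$$x^\circ=\sqrt m\,\Big(e_0+\sum_{j=1}^mm^{-j}u_j\Big).$$
At this point $a_i=a_0$, $\alpha_j=\sqrt m$ and $|y_j-\sqrt m\,u_j|\le1$ for all $i,j\ge1$. Hence $\psi(r_{s,1})\le2m$, $\psi(r_{s,j})\le1$ for $j>1$, and $A_{s,j}\le57m$. By (6), $V_{s,1}(x^\circ)\le120m$. Therefore $g(x^\circ)=0$.

*Level set of $g$.* If $g(x)\le m+1$, then $\langle e_0,x\rangle^2\le Cm$, and $V_{s,1}(x)\le242m$ for every $s$. By (6) and (1), $\|x\|^2\le C\ell m$.

*Third derivative of $g$.* For $i$ in block $j$ we have
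$$a_i(h)=\alpha_{j-1}(h)/\sqrt n+\langle e_i,r_{1,j}(h)\rangle,\qquad|\alpha_j(h)-\alpha_{j-1}(h)|\le|r_{1,j}(h)| .$$
So the derivatives of the differences $a_{i-1}-a_i$ along $h$ form a vector of Euclidean length at most $3\|h\|$. The chain therefore contributes at most $C\|h\|^3$ to $|\nabla^3g[h]^3|$.

By Lemma 5, each of the $\ell$ terms in the last sum of $g$ contributes at most $C\ell^{7/2}\|h\|^3$. Here we use that $\phi''$ and $\phi'''$ vanish unless $V_{s,1}\le240m$. Thus $|\nabla^3g[h]^3|\le C\ell^{9/2}\|h\|^3$.

*The cutoff.* In this paragraph, constants in $\mathcal O(\cdot)$ depend on $m$ and $n$, but not on $R$, the dimension or the configuration. For $R\ge1$ we have $0\le g\le\mathcal O(R^2)$ on $|x|\le3R$, and $|\nabla^3g|=\mathcal O(1)$ everywhere. On $|x|\le2R$, convexity gives $|\nabla g|=\mathcal O(R)$. A second difference with step $R^{2/3}$ gives $|\nabla^2g|=\mathcal O(R^{2/3})$ there.

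So the Hessian of $\vartheta(|x|/R)g(x)$ is at least $-\Lambda\mathbf I$ on $R\le|x|\le2R$, for some $\Lambda=\mathcal O(1)$. It is positive semidefinite elsewhere. The second term of $f$ is convex, vanishes for $|x|\le R/2$, and has Hessian $16\Lambda\mathbf I$ for $|x|\ge R$. Hence $\nabla^2f\succeq2\sigma\mathbf I$. Moreover,
$$\nabla^3f=\vartheta(|x|/R)\,\nabla^3g+\mathcal O(R^{-1/3}).$$
Since $|h|\le\|h\|$, a large $R$ gives $M\le C\ell^{9/2}$.

*Conclusion.* On $|x|\le R$ we have $f\ge g$, and $f(0)=g(0)$. So the part of the level set of $f$ in this ball satisfies $|x|\le\|x\|\le C\sqrt{\ell m}$. Take $R$ so large that this bound and $|x^\circ|$ are below $R/2$. The level set is connected, so all of it obeys the bound.

Choose $\sigma$ with $\sigma|x^\circ|^2\le Nw^3/2$. Then $0\le f^*\le Nw^3/2$, which gives the bounds on $\Delta$. Finally, if $x$ is in the level set and $|a_N|\le w$, then $\phi(t)\ge t-1$ yields
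$$f(x)\ge w^3\Big(\frac{a_0-a_N}w-2N\Big)\ge Nw^3 .\qquad∎$$

### B.9 Proof of Theorem 2

*Truncated functions.* Let $j(i)$ be the block containing $i$, with $j(0)=1$. Define
$$\mathcal I_i=(F_1,\dots,F_{j(i)};\ e_1,\dots,e_i),\qquad W_i=\operatorname{span}(e_i,\dots,e_N)+F_{j(i-1)+1}.$$
For $1\le i\le N$, obtain $f_i$ from $f$ by two changes.

1. Delete the chain terms with index larger than $i$.
2. For each scale $s$, let $j$ be the largest element of $I_s$ with $j\le j(i)$. Start the recursion at $j$, with $V_{s,j}=\Gamma(0)A_{s,j}$.

The function $A_{s,j}$ involves $y_j$ only through $|y_j|$, and it does not involve $u_j$. Hence $f_i$ is determined by $\mathcal I_i$.

We claim that there is $\eta>0$, depending only on $m$ and $n$, such that
$$f=f_i\quad\text{on the open set}\quad\{|\mathbf P_{W_i}x|<\eta\}\cup\{|x|>2R\}.\tag{14}$$
For $|x|>2R$ the cutoff vanishes, so let $|x|\le2R$. If $\eta\le m^{-m}w/2$, then $|a_{i'}|<w/2$ for all $i'\ge i$. The deleted chain terms are therefore zero.

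Next, $F_{j(i)+1}\subset W_i$. So $x$ is within distance $\eta$ of the point $x-\mathbf P_{F_{j(i)+1}}x$, where Lemma 4 applies with slack at least $4^{-m}/2$. Both sides of the inequality in that lemma are Lipschitz on $|x|\le2R$, with constants depending only on $m$ and $n$. For small $\eta$ we thus have $\psi(r_{s,j})+V_{s,j+s}\le A_{s,j}$ at $x$. By (4), $V_{s,j}=\Gamma(0)A_{s,j}$ at $x$, which proves (14).

*Random rotation.* Take any configuration and apply a uniformly random orthogonal transformation of $F_1$. Consider a method that makes $N-1$ calls, and regard its output as an $N$-th query. Define a reference run in which call $i$ is answered with $f_i$ in place of $f$. On inconsistent transcripts the method may be defined arbitrarily.

Let $L_i$ be the linear span of the $i$-th query line in the reference run. It has dimension at most $2$, and it depends only on $\mathcal I_{i-1}$ and the method's random seed. Condition on these, and put $j=j(i-1)$. Then $W_i$ is a uniformly random subspace of $F_j\cap\{e_1,\dots,e_{i-1}\}^\perp$. Therefore
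$$\mathbb E\,\|\mathbf P_{W_i}\mathbf P_{L_i}\|_{\rm op}^2\le\frac{2(n+\dim F_{j+1})}{\dim F_j-n}.$$
The numbers $\eta$ and $R$ do not depend on the dimensions. Choose $\dim F_m,\dots,\dim F_1$ in this order, each sufficiently large. By Markov's inequality and a union bound, with probability at least $3/4$ we have
$$\|\mathbf P_{W_i}\mathbf P_{L_i}\|_{\rm op}<\eta/(2R)\qquad\text{for all }i\le N .$$

On this event, the whole $i$-th query line lies in the set (14). By induction on $i$, the true run coincides with the reference run. If the output is outside the level set, its error exceeds $m/2$. Otherwise it has $|a_N|\le w$, and Lemma 6 applies. In both cases the relative error satisfies
$$\frac{f(\hat x)-f^*}{f(0)-f^*}\ge\frac{Nw^3}{2(m+1)}\ge c\,m^2N^{-7/2}.\tag{15}$$
By averaging, some fixed configuration gives (15) with probability at least $3/4$ over the seed.

*Choice of parameters.* By Lemma 6, the instance has $MD^3/\Delta\le C_2\ell^6\sqrt m$, for an absolute constant $C_2\ge1$. Given $\chi\ge\chi_0$, take the largest $\ell\ge2$ with $C_2\ell^62^{\ell/2}\le\chi$. Then
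$$c\,\chi^2/\log^{12}\chi\le m\le\chi^2 .$$
Given $k\ge\chi^2$, take $n=\lceil(k+1)/m\rceil$, so that $k<N\le3k$.

Multiply $f$ by a constant to make its gap equal to the prescribed $\Delta$. Then rescale the norm to make the diameter bound equal to the prescribed $D$. Neither factor depends on the rotation. The ratio $MD^3/\Delta$ of the instance is unchanged, so its Hessian is now $M$-Lipschitz for the prescribed $M$. By (15),
$$f(\hat x)-f^*\ge\frac{c\,\chi^4\Delta}{k^{7/2}\log^{24}\chi}=\frac c{\log^{24}\chi}\cdot\frac{\chi^3MD^3}{k^{7/2}} .$$

Finally, $f\circ\mathbf B^{-1/2}$ satisfies Assumption 1 in the standard norm. An affine-invariant method has the same error distribution on this function as on $f$. ∎
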